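# Private Broadcasting Against Colluding Clients: a Local Recovery Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoding matrix of an index code can reveal what clients request and what they already hold. We ask how many transmissions are needed to hide each request, and separately each side information set, perfectly from other clients who have requests of their own and may collude. We consider linear encoding of $m$ messages for a fixed number of clients. Each client has a uniformly random request and $s$ random messages as side information, where $m^{1-1/d}\ll s\ll m^{1-1/(d+1)}$ for a fixed integer $d$. Suppose that any $t-1$ clients may collude, and let $a=\lceil t/d\rceil$. We prove that the least expected number of transmissions is $\left(\frac{a}{a+d}+o(1)\right)m$ whenever $d=1$ or $t\le 2d$. This covers every $d$ for non-colluding clients and for coalitions of up to three. In the remaining cases we give upper and lower bounds. The converse shows that privacy forces messages to have many small recovery sets. The schemes assign recovery sets to clients through no-signalling correlations, one of which comes from a proof of Cayley's tree formula.

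## I. Introduction

A server holds $m$ messages and broadcasts to $n$ clients. Each client wants one message and already has $s$ others. Index coding [2] exploits this side information, but the encoding matrix then depends on the clients' data, and every client sees it. Karmoose, Song, Cardone and Fragouli [1] measured the resulting loss of privacy by the entropies of a request and of a side information set, as seen by a curious client. They gave a complete scheme for the case in which one client has a request and the eavesdropper has none.

An eavesdropper who is also being served is in a stronger position. Suppose that $s\ll\sqrt m$, and that the server normally pairs up the messages and sends the $m/2$ sums. If two clients want the same message, their side information sets are almost surely disjoint, so no pairing serves both. A client who sees a pairing therefore learns something about the other's request. Perfect privacy requires that the usual matrix be ready for such a coincidence at almost every message.

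We ask what this readiness costs. How many transmissions keep both entropies of [1] at their maximum when the eavesdroppers have requests of their own? How does the answer change when $t-1$ of them pool what they know?

We study linear schemes and their expected length, for fixed $n$, $t$, $d$ and $m^{1-1/d}\ll s\ll m^{1-1/(d+1)}$. Our contributions are the following.

1) We show that every private scheme typically contains a locally recoverable code on almost all the messages. Each of them has $t$ recovery sets of size at most $d$, with no message in more than $d$ of these sets.

2) We turn any fixed code that has a *forest decoder* with recovery sets of size at most $d$ into an exactly private scheme of the same asymptotic rate. We construct four families of such decoders.

3) We determine the optimal cost to first order when $d=1$ or $t\le 2d$. It is $\frac{t}{t+1}m$ for $d=1$, it is $\frac{m}{d+1}$ for $t\le d$, and it is $\frac{2m}{d+2}$ for $d<t\le 2d$.

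4) For each $d$, we show that the fraction of transmissions that can be saved is positive for all $t$ and decays polynomially in $t$.

**Related Work.** With one client, the model is that of single-server private information retrieval with side information. Kadhe et al. [3] showed that hiding the request takes $\lceil m/(s+1)\rceil$ transmissions, and that hiding the request and side information jointly takes $m-s$. Hiding the side information forces every $s$-set to decode some message, which takes $\min\{s+1,m-s\}$ transmissions [4], [5]. To our knowledge, these were the best published bounds applicable to our problem. In our range they leave the cost between $o(m)$ and $m-o(m)$.

The link between one-client request privacy and local recovery is due to Kadhe et al. [6]. Li and Gastpar [7] studied several users who hide a common request from the server. Other variants protect part of the side information [8], permit leakage [9], or limit the rows that a client may see [10].

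Our rank estimates follow Prakash, Lalitha and Kumar [11] and Tamo and Barg [12], and the complete-graph code also appears in [11]. We use a one-sided concentration inequality of the kind proved by Talagrand [13], Pitman's count of rooted forests [14], and no-signalling correlations in the sense of Popescu and Rohrlich [15]. Our inclusion–exclusion construction of a distribution is in the spirit of Shearer [16]. We prove the forms that we need.

**Paper Organization.** Section II gives the model and Section III the lower bounds. Section IV constructs the matrices and their decoders. Section V gives the transmission strategy and the optimal cost, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $c=s/m$ and $N=\binom ms$. The submatrix of $\mathbf A$ on the columns $V$ is $\mathbf A_V$, and $x_I=(x_i)_{i\in I}$. A $\delta$-random set contains each element independently with probability $\delta$. Asymptotic notation refers to $m\to\infty$.

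## II. Setup

The messages $\mathbf b=(b_1,\dots,b_m)$ are independent and uniform over an arbitrary finite field. Client $i\in[n]$ has a pair $X_i=(Q_i,S_i)$, uniform over all $(q,\mathcal S)$ with $\mathcal S\subseteq[m]$, $|\mathcal S|=s$ and $q\in[m]\setminus\mathcal S$. The pairs are independent of each other and of the messages. A realization $x$ of $X=(X_1,\dots,X_n)$ is an *instance*.

The integers $n\ge t\ge1$ and $d\ge 1$ are fixed, and throughout we assume
$$mc^{d}\to\infty,\qquad mc^{d+1}\to0. \tag{1}$$
In particular $s\to\infty$ and $c\to0$.

**Server Model.** Given the instance, the server draws a matrix $\mathbf A$ with $m$ columns, announces it, and broadcasts $\mathbf A\mathbf b$. A pair $(q,\mathcal S)$ is *decodable* in a matrix if the row space has a vector whose support contains $q$ and lies in $\mathcal S\cup\{q\}$. Every client's pair must always be decodable. The *cost* is the expected number of rows. Unlike [1], we allow the number of rows to vary.

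**Adversary Model.** Any $t-1$ clients may collude, and the server does not know which. They know the scheme, the matrix and their own pairs. The message values tell them nothing more about $X$. The case $t=2$ is that of the non-cooperating eavesdroppers of [1]. The case $t=1$, an observer without a request, serves as a baseline.

**Privacy Metric.** A scheme is *$t$-private* if, for every set $K$ of $t$ clients, every $j\in K$, and all realizations of positive probability,
$$H(Q_j\mid\hat{\mathbf A},x_{K\setminus j})=\log m,\qquad H(S_j\mid\hat{\mathbf A},x_{K\setminus j})=\log N.$$
We do not require joint privacy of $(Q_j,S_j)$, whose cost is $m-s$ by [3]. Let $T^*$ be the infimum of the costs of $t$-private schemes.

Put $\mu(x)=\Pr(\mathbf A=\hat{\mathbf A},X=x)$, and let $\mu^K$ be its marginal on the clients in $K$. Privacy says that, for each $\hat{\mathbf A}$, $K$ and $j$,
$$\sum_{q_j}\mu^K(x_K)=\frac{\mu^{K\setminus j}(x_{K\setminus j})}{N},\qquad \sum_{\mathcal S_j}\mu^K(x_K)=\frac{\mu^{K\setminus j}(x_{K\setminus j})}{m}. \tag{2}$$
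These equations are linear and homogeneous in $\mu$.

## III. Requirements for Protecting Privacy

The matrix is independent of any $t$ requests. It must therefore look the same whether or not those requests coincide. When they coincide, it serves $t$ independent side information sets, and by (1) no message is likely to lie in $d+1$ of them. This suggests the following notion.

**Definition III.1.** A matrix with column set $V$ is *$(d,t)$-recoverable* if each $q\in V$ has sets $R_1,\dots,R_t\subseteq V\setminus\{q\}$, not necessarily distinct, such that:

i) each $(q,R_i)$ is decodable and $|R_i|\le d$;

ii) no element lies in $R_i$ for more than $d$ indices $i$.

Privacy of the side information is what forces the recovery sets to be small. The next lemma is proved in Appendix A.

**Lemma III.1.** *Fix $0<\delta<1/(3t)$. In any $t$-private scheme, with probability $1-o(1)$ there is a set $V$ of at least $(1-3t\delta)m$ columns such that $\mathbf A_V$ is $(d,t)$-recoverable.*

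**Lemma III.2.** *A $(d,t)$-recoverable matrix with column set $V$ has rank at least $\rho|V|$ for each of the following values:*

*a) $\rho=1/(d+1)$;*

*b) $\rho=2/(d+2)$, if $t>d$;*

*c) $\rho=t/(t+1)$, if $d=1$;*

*d) $\rho=1-(d^2/t)^{1/d}$.*

**Proof:** Among the vectors of weight at most $d+1$ in the row space, choose a maximal independent set. Arrange it as a matrix with $h$ rows, which has at most $h(d+1)$ nonzero entries. No column is zero, and a) follows.

If $t>d$, then for any $q\ne q'$ some recovery set of $q$ omits $q'$. Hence no two columns are proportional, and at most $h$ columns have weight one. Thus $h(d+1)\ge2|V|-h$, which is b).

For c), view the coordinates as linear forms on the kernel. If the form $q$ is nonzero, its recovery sets are $t$ distinct singletons. It is then a nonzero multiple of $t$ other coordinates. So the kernel has dimension at most $|V|/(t+1)$.

For d), each $R_i$ meets at most $d(d-1)$ of the others. Hence $q$ has $k\ge t/d^2$ pairwise disjoint recovery sets. Order $V$ by independent uniform times. The probability that none of these sets wholly precedes $q$ is at most
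$$\int_0^1(1-z^d)^k\,dz\le\int_0^\infty e^{-kz^d}dz\le k^{-1/d}.$$
The coordinates for which this happens determine a kernel vector. So the kernel has dimension at most $k^{-1/d}|V|$. ∎

Letting $\delta\to0$, we obtain $\liminf T^*/m\ge\rho$ in each of the four cases.

**Remark III.3.** Bounds a) and c) on the cost also hold for nonlinear encoders. Appendix A shows in that generality that $b_q$ is determined by the broadcast, the messages outside $V$, and $b_{R_i}$. If the broadcast and $k$ messages determine all the messages, the broadcast has at least $m-k$ symbols.

For a), a random order places on average at least $|V|/(d+1)$ messages after their first recovery set, and these need not be revealed. For c), draw arcs from each $q$ to its recovery elements. It suffices to reveal one message from each strong component that has no outgoing arc and no empty recovery set. Each such component has at least $t+1$ elements.

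## IV. Design of a Transmission Space

As in [1], we use the column permutations of a block-diagonal base matrix. Fix a matrix $\mathbf A_b$ with $\ell$ columns and $\rho\ell$ independent rows, and fix $0<\epsilon<1/4$. We build $\mathbf A^{\rm base}$ as follows:

i) $\lfloor(1-\epsilon)m/\ell\rfloor$ disjoint *segments* of $\ell$ columns each carry a copy of $\mathbf A_b$, and from now on $V$ denotes their union;

ii) the remaining columns form a set $U$ and carry an identity matrix.

This matrix has at most $(\rho+\epsilon)m+\ell$ rows. The transmission space consists of its column permutations and the $m\times m$ identity.

When several requests fall in one segment, the recovery sets must be assigned with care. The sets used by a coalition must say nothing about the other requests. They must also overlap little enough to occur in a random instance.

**Definition IV.1.** A *forest decoder* of $\mathbf A_b$ for $a$ clients, with locality $r\ge1$, assigns to every $(q_1,\dots,q_a)\in[\ell]^a$ a random tuple of $r$-sets $R_i\subseteq[\ell]\setminus\{q_i\}$ such that:

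i) each $(q_i,R_i)$ is decodable in $\mathbf A_b$;

ii) for every $G\subseteq[a]$, the law of $R_G$ depends only on $q_G$ (no signalling);

iii) the multigraph with one edge $\{q_i,z\}$ for each $i$ and each $z\in R_i$ is a forest, so in particular it has no parallel edges.

**Theorem IV.1.** *Over every field there are matrices with forest decoders that have the following parameters.*

| Code | Clients | Locality | $\rho$ |
|---|---|---|---|
| Single sum | $1$ | $d$ | $1/(d+1)$ |
| Complete graph | $2$ | $d$ | $2/(d+2)$ |
| Repetition | any $a$ | $1$ | $a/(a+1)$ |
| Product | any $a$ | $d$ | $1-(d/(d+1))^a$ |

**Proof:** *Single sum.* Take one all-ones row of length $d+1$, and let $R_1=[d+1]\setminus\{q_1\}$.

*Complete graph.* Take the signed vertex–edge incidence matrix of the complete graph on $d+2$ vertices, and discard one redundant row. It has $\binom{d+2}2$ columns and rank $d+1$. A request is an edge. The client picks one of its endpoints and uses the other $d$ edges there.

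If the two requests are equal, the clients pick opposite endpoints at random. If they share exactly one vertex, a fair coin decides which client picks it, and the other client picks her other endpoint. If they are disjoint, the choices are independent and uniform. Each client's choice is always uniform, which gives ii). The chosen vertices differ, so the sets $R_1\cup\{q_1\}$ and $R_2\cup\{q_2\}$ share exactly one position. The two stars on these sets therefore form a tree.

*Repetition.* Let $\ell=a+1$, and let the row space consist of the vectors with coordinate sum zero. Any position decodes any other. Call a choice $R_i=\{z_i\}$, $i\in G$, *valid* if the $z_i$ are distinct and the edges $\{q_i,z_i\}$ form a forest. Choose uniformly among the valid choices for $G=[a]$.

A valid choice for $k$ clients leaves $a+1-k$ trees, counting isolated vertices. Each tree has exactly one vertex that is not a $z_i$, which we call its root. A further client must pick the root of a tree that does not contain her request. She has exactly $a-k$ options, whatever that request is. This is the count behind Pitman's proof of Cayley's formula [14]. Every valid choice for $G$ thus has probability $(a-|G|)!/a!$, regardless of the other requests.

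*Product.* Use the positions $[d+1]^a$ and the row space spanned by the sums along axis-parallel lines. The kernel has dimension $d^a$. Client $i$ always uses her line in direction $i$. Project a cycle of the multigraph onto coordinate $i$. The other clients' edges collapse, and the edges of client $i$ become distinct edges of a star. A star has no nonempty closed trail, so the cycle has no edge of client $i$. This holds for every $i$, so there is no cycle. ∎

## V. Transmission Strategy and Optimal Cost

**Theorem V.1.** *Assume (1). If $\mathbf A_b$ has a forest decoder for $a$ clients with locality $r\le d$, and $t\le ad$, then $\limsup T^*/m\le\rho$.*

We first design the posterior distribution of the instance, and then obtain the strategy from it. For a permutation $\pi$ of the messages and a distribution $\nu$ on instances, let $\nu_\pi$ be the image of $\nu$ under $\pi$. The next lemma is proved in Appendices B and C.

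**Lemma V.2.** *Under the hypotheses of Theorem V.1, for large $m$ there is a probability distribution $\nu$ on instances such that:*

*i) under $\nu$, all $n$ pairs are decodable in $\mathbf A^{\rm base}$;*

*ii) $\nu$ satisfies (2);*

*iii) $\frac1{m!}\sum_\pi\nu_\pi(x)\le(1+C\epsilon)\Pr(X=x)$ for every $x$, where $C$ does not depend on $m$ or $\epsilon$.*

**Proof of Theorem V.1:** Given $x$, the server uses the base matrix permuted by $\pi$ with probability
$$\frac{\nu_\pi(x)}{(1+C\epsilon)\,m!\,\Pr(X=x)}.$$
By iii), these probabilities sum to at most one. With the remaining probability it uses the identity matrix. By i), every client decodes.

For each matrix, the measure $\mu$ in (2) is a linear combination of the $\nu_\pi$ and the prior distribution of $X$. All of these satisfy (2). The scheme is therefore exactly $t$-private, including when the identity is used. The identity has overall probability $1-1/(1+C\epsilon)\le C\epsilon$. So the cost is at most $(\rho+\epsilon+C\epsilon)m+\ell$, and we let $\epsilon\to0$. ∎

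Theorems IV.1 and V.1, together with the bounds of Section III, give our main result.

**Theorem V.3.** *Fix $n\ge t\ge1$ and $d\ge1$, assume (1), and put $a=\lceil t/d\rceil$. If $d=1$ or $t\le2d$, then over every finite field*
$$\lim_{m\to\infty}\frac{T^*}{m}=\frac{a}{a+d}.$$
*In all other cases,*
$$\max\Big\{\frac2{d+2},\,1-\Big(\frac{d^2}t\Big)^{1/d}\Big\}-o(1)\le\frac{T^*}m\le\min\Big\{\frac a{a+1},\,1-\Big(\frac d{d+1}\Big)^a\Big\}+o(1).$$

The first values of the limit are as follows.

| Side information | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $1\ll s\ll m^{1/2}$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ |
| $m^{1/2}\ll s\ll m^{2/3}$ | $1/3$ | $1/3$ | $1/2$ | $1/2$ |
| $m^{2/3}\ll s\ll m^{3/4}$ | $1/4$ | $1/4$ | $1/4$ | $2/5$ |
| $m^{3/4}\ll s\ll m^{4/5}$ | $1/5$ | $1/5$ | $1/5$ | $1/5$ |

**Case I: non-colluding clients.** For $t=2$, the eavesdropper's own request raises the cost from $m/2$ to $2m/3$ when $d=1$. For $d\ge2$ it costs nothing to first order. In both cases the limit is the same for every fixed $n\ge2$.

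**Case II: coalitions.** Coalitions of up to $d-1$ clients cost no more, to first order, than an observer without a request. At $d$ colluders the cost jumps by the factor $2(d+1)/(d+2)$. It then stays constant up to $2d-1$ colluders. For fixed $d$ and large $t$, the fraction saved lies between constant multiples of $t^{-1}$ and $t^{-1/d}$.

## VI. Conclusion

Perfect privacy from other clients forces the server to prepare for coinciding requests, and locally recoverable codes measure the price. We determined this price for linear schemes under (1), when $d=1$ or $t\le2d$.

The exact constant for $t>2d\ge4$ remains open, as do the boundaries between the ranges (1) and the case of a growing number of clients. Our schemes send the whole library with a small probability, so the upper bounds concern expected length. The lower bounds use exact privacy, and we make no claim about schemes with positive leakage.

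## Appendix A

We prove Lemma III.1, starting with a concentration inequality.

**Lemma A.1.** *Let $s\ge4$ and $2c\le\delta<1$. Let $\mathcal F$ consist of a fraction $\phi>0$ of the $s$-subsets of $[m]$, and let $W$ be $\delta$-random. Then*
$$\Pr\big(|\mathcal S\setminus W|>d\text{ for all }\mathcal S\in\mathcal F\big)\le\frac2\phi\Big(\frac{2c}\delta\Big)^{d+1}.$$

**Proof:** Let $0<\gamma\le\delta$ and $\lambda=\frac{\delta(1-\gamma)}{\gamma(1-\delta)}\ge\delta/\gamma$. For a nonempty up-closed family $\mathcal G$, let $P_\gamma(\mathcal G)$ be the probability that a $\gamma$-random set belongs to it. Put $\Delta=\min_{\mathcal S\in\mathcal G}|\mathcal S\setminus W|$. We show by induction on the size of the ground set that
$$P_\gamma(\mathcal G)\,\mathbb E\lambda^{\Delta}\le1.$$
The empty ground set is trivial. Let $\mathcal G_0\subseteq\mathcal G_1$ be the sections at the last element, with distances $\Delta_0,\Delta_1$, and put $z=P_\gamma(\mathcal G_0)/P_\gamma(\mathcal G_1)$. If $W$ contains that element, then $\Delta\le\Delta_1$. Otherwise $\Delta\le\min\{\Delta_0,1+\Delta_1\}$. By induction, the left side is at most
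$$\big(\gamma+(1-\gamma)z\big)\big(\delta+(1-\delta)\min\{1/z,\lambda\}\big).$$
This function increases on $[0,1/\lambda]$, is convex on $[1/\lambda,1]$, and equals one at $1/\lambda$ and at $1$. So it is at most one.

Now take $\gamma=2c$, and let $\mathcal G$ be the up-closure of $\mathcal F$. By Chebyshev's inequality, a $\gamma$-random set has at least $s$ elements with probability at least $1/2$. Hence $P_\gamma(\mathcal G)\ge\phi/2$, and Markov's inequality finishes the proof. ∎

**Coinciding requests.** Call $(\mathcal S_1,\dots,\mathcal S_t)$ *spread* if no message lies in $d+1$ of the sets. Given $Q_1=\dots=Q_t=q$, the tuple $(S_1,\dots,S_t)$ fails to be spread with probability at most
$$\binom t{d+1}m\Big(\frac s{m-1}\Big)^{d+1}=o(1).$$
By privacy, $\mathbf A,Q_1,\dots,Q_t$ are mutually independent. So this conditioning does not change the law of $\mathbf A$.

Let $P_{\hat{\mathbf A},q}$ be the law of the tuple given $\mathbf A=\hat{\mathbf A}$ and $Q_1=\dots=Q_t=q$. Call $q$ *good* for $\hat{\mathbf A}$ if the tuple is spread with probability at least $1/2$ under this law. The expected number of $q$ that are not good is $o(m)$. With probability $1-o(1)$ there are at most $\delta m/2$ of them. Fix such a matrix $\hat{\mathbf A}$.

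Condition on $\hat{\mathbf A}$, on $Q_j=q$ for $j\in[t]\setminus\{i\}$, and on $S_1,\dots,S_{i-1}$. By privacy, each of $Q_i$ and $S_i$ is still uniform. Conditioning further on $Q_i=q$ therefore gives
$$P_{\hat{\mathbf A},q}(S_i=\mathcal S\mid\mathcal S_1,\dots,\mathcal S_{i-1})\le m/N. \tag{3}$$

**Shrinking the recovery sets.** Take independent $\delta$-random sets $W_1,\dots,W_t$. For a good $q$, we choose $\mathcal S_1,\dots,\mathcal S_t$ in turn. After step $i$, we require that the chosen sets have positive probability under $P_{\hat{\mathbf A},q}$, and that the conditional probability of being spread is at least $2^{-i-1}$.

If this holds after step $i-1$, the admissible values of $\mathcal S_i$ have conditional probability at least $2^{-i-1}$. By (3), they form a fraction at least $2^{-t-1}/m$ of all $s$-sets. This family does not depend on $W_i$. By Lemma A.1 and (1), with probability $1-o(1)$ it has a member with $|\mathcal S_i\setminus W_i|\le d$, and we choose one. If all steps succeed, the tuple is spread and every $(q,\mathcal S_i)$ is decodable.

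By Markov's inequality, we can fix the $W_i$ so that their union has at most $2t\delta m$ elements and the procedure fails for at most $\delta m/2$ good $q$. Let $V$ consist of the good $q$ outside this union for which it succeeds. Then $|V|\ge(1-3t\delta)m$. Restricting the decoding vectors to $V$ shows that the sets $R_i=\mathcal S_i\cap V$ satisfy Definition III.1. ∎

## Appendix B

We construct $\nu$ and prove parts i) and ii) of Lemma V.2. Here $\epsilon$ is fixed, and all error terms are uniform in the instance.

**Inside a segment.** Run $d$ independent copies of the forest decoder, which gives $ad\ge t$ seats. Place a set $G$ of at most $t$ clients in distinct, uniformly random seats, and give the unused seats arbitrary requests. Let $\beta(R_G\mid q_G)$ be the resulting law. It is symmetric in the clients. By no signalling, summing over $R_j$ gives the law for $G\setminus j$. The associated multigraph is a union of $d$ forests, so
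$$\text{any }v\ge1\text{ positions span at most }d(v-1)\text{ edges.} \tag{4}$$

Identify each segment $B$ with $[\ell]$. A uniform $s$-set meets $B$ in a prescribed $r$-set with probability $p=\binom{m-\ell}{s-r}/N\sim c^r$. By (1), $mp\to\infty$. For any set $D$, define
$$w(D)=\frac1{mp}\sum_B\sum_{q\in B}\beta(D\cap B\mid q).$$
Each segment contributes at most $\ell/(mp)=o(1)$.

**Lemma B.1.** *Let $D$ be a uniform subset, of size $(1+o(1))c|V|$, of the union of all but $O(1)$ segments. Then $w(D)\to1-\epsilon$ in probability.*

**Proof:** A prescribed $r$-element trace on one of these segments has probability $(1+o(1))c^r$. Prescribed traces on two of them have probability $(1+o(1))c^{2r}$. Hence $\mathbb Ew\to1-\epsilon$ and $\mathbb Ew^2\le(1+o(1))(\mathbb Ew)^2+\frac\ell{mp}\mathbb Ew$. Apply Chebyshev's inequality. ∎

**Outside a segment.** Call a family of at most $t$ sets $D_i\subseteq[m]\setminus B$, each of size $s-r$, *regular* if $w(D_i)\le1-\epsilon/2$ for every $i$ and
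$$\Big|V\cap\bigcap_{i\in Y}D_i\Big|\le m\big((1+\epsilon)c\big)^{|Y|}\quad\text{for every nonempty index set }Y. \tag{5}$$

Adding an independent uniform set to a regular family of fewer than $t$ sets keeps it regular with probability $1-o(1)$. Indeed, the new set has $(1+o(1))c|V|$ elements in $V$ with probability $1-o(1)$, so Lemma B.1 gives the condition on $w$. Condition (5) is automatic for $|Y|=1$. Each new intersection with $|Y|\ge2$ is hypergeometric, with mean at most $(1+o(1))/(1+\epsilon)$ times its bound in (5). If $|Y|\le d$, the bound tends to infinity and Chebyshev's inequality applies. If $|Y|>d$, the mean tends to zero, so the intersection is empty with probability $1-o(1)$.

Take $t$ independent uniform sets. Let $\theta_B(D_G)$ be the probability that they are regular, given that the first $|G|$ of them are $D_G$, divided by the unconditional probability. Then $\theta_B=1+o(1)$ on regular families, and $\theta_B=0$ on all others. The function is symmetric and equals one on the empty family. Averaging it over one set deletes that set from its argument.

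**Weights.** Let $I\subseteq[n]$, and suppose that $q_i\in V$ for all $i\in I$. Put $G_B=\{i\in I:q_i\in B\}$ and
$$g_I(x_I)=(mp)^{-|I|}\prod_B\beta\big((\mathcal S_i\cap B)_{i\in G_B}\mid q_{G_B}\big)\;\theta_B\big((\mathcal S_i\setminus B)_{i\in G_B}\big).$$
Set $g_I=0$ if some $|G_B|>t$, if some trace in the formula has size other than $r$, or if some request in $I$ lies in $U$. Note that $g_\emptyset=1$. The definitions give three properties.

(P1) If $|I|<t$, $j\notin I$ and $q_j\in V$, the average of $g_{I\cup j}$ over all $s$-sets $\mathcal S_j$ is $g_I/m$. This holds because each $r$-element trace has probability $p$, and given the trace the rest of $\mathcal S_j$ is uniform.

(P2) $g_I$ depends on each $\mathcal S_i$ only through $\mathcal S_i\cap V$.

(P3) If $g_I>0$, then $g_I=\Theta((mp)^{-|I|})$, all pairs in $I$ are decodable, and $g_{I'}>0$ for every $I'\subseteq I$.

Let $y(\mathcal S)=\sum_{q\in V}g_{\{j\}}(q,\mathcal S)$, which does not depend on $j$. It is at most $(1+o(1))w(\mathcal S)$, and it vanishes unless $w(\mathcal S)\le1-\epsilon/2+\ell/(mp)$. If $w(\mathcal S)\le 1-\epsilon/2$, every $\theta_B$ that occurs in it is $1+o(1)$. So for large $m$,
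$$y(\mathcal S)\le1-\epsilon/3\ \text{ always},\qquad y(\mathcal S)=w(\mathcal S)+o(1)\ \text{ if }w(\mathcal S)\le1-\epsilon/2. \tag{6}$$

**The distribution.** For disjoint $I,J\subseteq[n]$, define
$$F_{I,J}(x_I,\mathcal S_J)=\sum_{J'\subseteq J}(-1)^{|J'|}\sum_{q_{J'}\in V^{J'}}g_{I\cup J'}(x_{I\cup J'}).$$
If no request in $J'$ shares a segment with another request in $I\cup J'$, then $g_{I\cup J'}=g_I\prod_{j\in J'}g_{\{j\}}$. For the other choices of $q_{J'}$, (P3) bounds the left side by a constant times the right side. The sum of $\prod_{j\in J'}g_{\{j\}}$ over those other choices is $O(1/(mp))$, since $y\le1$ and one request is confined to $O(1)$ positions. Therefore
$$F_{I,J}=g_I\Big(\prod_{j\in J}\big(1-y(\mathcal S_j)\big)+o(1)\Big). \tag{7}$$
By (6), this is nonnegative for large $m$.

For $K\subseteq[n]$ and pairs $x_K$, let $I$ and $J$ be the clients in $K$ with requests in $V$ and in $U$, respectively. Since $|U|>s$, we may define
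$$\nu^K(x_K)=N^{-|K|}\,F_{I,J}(x_I,\mathcal S_J)\prod_{j\in J}\frac1{|U\setminus\mathcal S_j|},\qquad \nu=\nu^{[n]}. \tag{8}$$
Part i) follows from (7) and (P3), because the messages in $U$ are sent uncoded.

For $j\notin I\cup J$, the definition of $F$ gives
$$F_{I,J\cup j}+\sum_{q_j\in V}F_{I\cup j,J}=F_{I,J}.$$
Hence $\sum_{q_j}\nu^K=\nu^{K\setminus j}/N$ for every $K$ and $j\in K$. As $\nu^\emptyset=1$, it follows that $\nu$ is a probability distribution with marginals $\nu^K$, and that it satisfies the first equation in (2).

Now let $|K|=t$. For $q_j\in V$, applying (P1) to each term of $F$ gives $\sum_{\mathcal S_j}\nu^K=\nu^{K\setminus j}/m$. The requests $q_j\in U$ therefore have total mass $(|U|/m)\,\nu^{K\setminus j}$. By (P2), applying a permutation of $U$ to client $j$'s pair alone leaves (8) unchanged. So this mass is divided equally among them. This proves the second equation in (2), and with it part ii). ∎

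## Appendix C

We prove part iii) of Lemma V.2. Fix an instance $x$, and assign the messages to the columns uniformly at random. The sets $U$, $V$ and the segments are now random sets of messages. We have $\Pr(X=x)=(N(m-s))^{-n}$ and $|U\setminus\mathcal S_j|\sim\epsilon m$. By (7) and (8),
$$\frac{\mathbb E_\pi\nu_\pi(x)}{\Pr(X=x)}\le\sum_{I\sqcup J=[n]}\mathbb E\Big[m^{|I|}g_I\,\mathbf 1\{q_j\in U\ \forall j\in J\}\Big(\prod_{j\in J}\frac{1-y(\mathcal S_j)}\epsilon+o(1)\Big)\Big]. \tag{9}$$

Define $\bar g_I$ like $g_I$, but replace each $\theta_B$ by the indicator that
$$\Big|V\cap\bigcap_{i\in Y}\mathcal S_i\Big|\le m\big((1+\epsilon)c\big)^{|Y|}+\ell\quad\text{for all nonempty }Y\subseteq G_B. \tag{10}$$
Then $g_I\le(1+o(1))\bar g_I$. Moreover, $\bar g_I$ depends only on $U$ and on the ordered contents of the segments that hold requests from $I$. We claim that, for every value of $U$,
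$$\mathbb E\big[m^{|I|}\bar g_I\mid U\big]\le1+O(\epsilon)+o(1), \tag{11}$$
where the constant in $O(\epsilon)$ does not depend on $\epsilon$.

**Proof of (11).** We sum over a bounded number of configurations. A configuration specifies the partition of $I$ into groups that share a segment, the positions of the requests in their segments, and the traces $R_i$. Given $U$, condition (10) depends only on the partition, so we may assume that it holds.

Consider a group $G$. For a position $z$, let $Y_z=\{i\in G:z\in R_i\}$. Call $z$ *pinned* if it holds a request of $G$ or if $|Y_z|>d$. Let $v$ be the number of pinned positions, and put $e=\sum_{z\text{ pinned}}|Y_z|$. Every edge counted by $e$ has both ends pinned. So $e\le d(v-1)$ by (4).

First expose the location of one request from each group. Each has its prescribed position with probability $(1+o(1))/\ell$. Then expose the occupants of the other positions in these segments, one at a time. Each is uniform among $|V|-O(1)$ messages. By (10), a pinned position receives a suitable message with probability $O(1/m)$. Any other position $z$ does so with probability at most $(1+O(\epsilon))c^{|Y_z|}$.

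The weight of the group in $m^{|I|}\bar g_I$ is $p^{-|G|}\beta$, and $p^{|G|}\sim\prod_zc^{|Y_z|}$. The group thus contributes a factor of at most
$$(1+O(\epsilon))\,\frac\beta\ell\;O(1/m)^{v-1}c^{-e}\le(1+O(\epsilon))\,\frac\beta\ell\;O\Big(\frac1{mc^d}\Big)^{v-1}.$$
By (1), the configurations in which some group has $v\ge2$ contribute $o(1)$. In all the others, the groups are exactly the classes of equal requests, so the partition is unique. For each such group, the sum of $\beta/\ell$ over the position and the traces is at most one. This proves (11).

**Summing the terms.** The term $J=\emptyset$ of (9) is at most $1+O(\epsilon)+o(1)$ by (11). Now let $J\ne\emptyset$. With probability $1-o(1)$, the set $U$ satisfies $|\mathcal S_j\cap V|=(1+o(1))c|V|$ for all $j$.

Condition on such a $U$ and on the contents of the segments that hold requests from $I$. By Lemma B.1 and (6), $y(\mathcal S_j)\to1-\epsilon$ in probability for each $j$. The last factor in (9) is bounded for fixed $\epsilon$, so its conditional expectation is $1+o(1)$. The exceptional values of $U$ contribute $o(1)$, by (11) and the same boundedness.

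A given request lies in $U$ with probability $\epsilon+o(1)$. Applying (11) once more, each term with $J\ne\emptyset$ is $O(\epsilon)+o(1)$. There are fewer than $2^n$ such terms. Hence (9) is at most $1+C\epsilon$ for large $m$. ∎
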